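# Mastermind with Two Colors is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We prove that it is PSPACE-complete to decide whether the player of Mastermind, given a list of earlier guesses and their scores, can be sure to win within $k$ further guesses. Here $k$ and the length of the code are part of the input. The result holds for two colors and for every larger fixed number of colors, with or without white pegs. Stuckman and Zhang [12] showed that the Mastermind Satisfiability Problem (MSP), which asks whether such a list is consistent, is NP-complete. Viglietta [14] showed that counting the consistent codes is #P-complete, and asked whether playing the game is PSPACE-complete. We answer his question with the smallest possible number of colors.

## 2 The Mastermind Game

We first recall the rules and prove two propositions about the information a guess can provide. We then state the decision problem and prove the main theorem.

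Let $N_\kappa=\{1,\dots,\kappa\}$ be the set of colors, where $\kappa\ge2$ is fixed. Codes and guesses are elements of $N_\kappa^\ell$. We write $\#A$ for the size of a set $A$.

**Definition 2.1** *The score of a guess $x$ against a code $y$ is $\rho(x,y)=(b,w-b)$, where*
$$b=\#\{i\mid x_i=y_i\},\qquad w=\sum_{j\in N_\kappa}\min\big(\#\{i\mid x_i=j\},\#\{i\mid y_i=j\}\big).$$
*In the black-peg game the score is $b$ alone. A position is a nonempty set of guesses, each with a score. Its solutions are the codes that produce all these scores.*

The player may guess any element of $N_\kappa^\ell$, sees each score before the next guess, and wins by guessing the hidden code. Everything below applies to both scoring rules.

Our first proposition lets a position store the wires of a circuit. Circuits are built from the constant $1$ and half-adders. A half-adder maps bits $z_1,z_2$ to the bits $z_3,z_4$ with $z_1+z_2=z_3+2z_4$. It provides XOR and AND, so this is a complete basis. Storing a bit in two complementary pegs is taken from Viglietta [14, Lemmas 4 and 5].

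**Proposition 2.1** *Suppose we are given a circuit accepting a set $S\subseteq\{0,1\}^\nu$, an element of $S$, and an integer multiplicity $m_z\ge1$ for each wire $z$. Call a function*
$$s\mapsto\sum_z c_z\,z(s),\qquad c_z\in\mathbb Z,\quad |c_z|\le 2m_z,$$
*a weighing. In time polynomial in $\sum_z m_z$ one can construct a position whose solutions correspond bijectively to $S$, with the following property. For each guess there is a weighing, and for each weighing there is a guess, such that on $S$ the score and the value of the weighing determine each other.*

**Proof.** Give wire $z$ a total of $2m_z$ pairs of pegs if $\kappa=2$, and $m_z$ pairs if $\kappa\ge3$. A pair stores $1$ as $(1,2)$ and $0$ as $(2,1)$. The code of $s$ stores $z(s)$ in every pair of wire $z$. All these codes contain each of the colors $1,2$ exactly $\ell/2$ times. Hence $w$ depends only on the guess, and only $b$ carries information.

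On a pair storing $z$, the guesses $(1,2)$, $(2,1)$, $(1,1)$, $(2,2)$ earn $2z$, $2-2z$, $1$, $1$ black pegs. With further colors the additional possibilities are exactly $z$, $1-z$ and $0$. So, up to additive constants, the black counts of guesses are exactly the weighings if $\kappa\ge3$, and exactly twice the weighings if $\kappa=2$.

The position consists of the following guesses, scored against the code of the given element of $S$.

1. The guesses $(1,\dots,1)$ and $(2,\dots,2)$. They force $\ell/2$ pegs of each of these colors.
2. For each pair, the guess with $(2,2)$ on that pair and $1$ elsewhere. It forces the pair to store a bit.
3. For any two pairs of the same wire, the guess with $(1,2)$ on one, $(2,1)$ on the other and $1$ elsewhere. It forces the two bits to agree.
4. Guesses for the weighings $z_1+z_2-z_3-2z_4$ of all half-adders, for the constant wire, and for the accepting wire.

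The solutions are precisely the codes of the elements of $S$. □

If an integer is stored in binary, the player can weigh its digits separately and so obtain nonlinear functions of it. The next proposition stores integers in such a way that every guess is nearly linear in them. Its proof uses polynomial fingerprints and the usual inner-product proof of the Johnson bound from coding theory.

**Proposition 2.2** *Let $p$ be an odd prime, $\Lambda=4p^3$, and $K$ a positive integer. Suppose we are given circuits for a set $S\subseteq\{0,1\}^\nu$ and for functions $F_1,\dots,F_m:S\to\mathbb Z$ with $|F_i|<p/2$, together with an element of $S$. Let $\theta\ge2$ bound $\nu$, $m$, $\log_2p$ and the circuit sizes. In time polynomial in $\theta,p,K$ one can construct a position whose solutions correspond bijectively to $S$, such that the following hold.*

*(a) For all $c\in\{-1,0,1\}^m$ and all integers $\lambda_1,\dots,\lambda_\nu\in[-K,K]$, there is a guess whose score determines $\Lambda\sum_ic_iF_i(s)+\sum_j\lambda_js_j$.*

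*(b) For every guess there are $c\in[-1,1]^m$ and a function $a:S\to\mathbb Z$ such that $a(s)$ determines the score and*
$$\Big|a(s)-\Lambda\sum_ic_iF_i(s)\Big|\le\theta^{O(1)}\big(p^{7/2}+K\big)\qquad\text{for all }s\in S.$$
*The exponent of $\theta$ is an absolute constant.*

**Proof.** Put $s(x)=\sum_js_jx^{j-1}\bmod p$ and $F_i'=F_i+(p-1)/2$. For every $i$ and every $(x,y,u)\in\mathbb Z_p^3$, compute on a separate wire the bit
$$z_i^s(x,y,u)=\mathbf 1\big[(u+y\,s(x))\bmod p<F_i'(s)\big].$$
The whole circuit has $\theta^{O(1)}p^3$ wires. Apply Proposition 2.1 with multiplicity $2p$ for the displayed wires, $K$ for the inputs, and $1$ for all others.

For functions on $\mathbb Z_p^3$, let $\langle\cdot,\cdot\rangle$ be the average of the product. The function $z_i^s$ has mean $F_i'(s)/p$. Let $\tilde z_i^s$ be $z_i^s$ minus its mean. A weighing gives the wires of $z_i^s$ coefficients $4p\,q_i$, for some $q_i:\mathbb Z_p^3\to[-1,1]$. If $c_i$ is the mean of $q_i$, these wires contribute
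$$\Lambda c_iF_i'(s)+4p^4\langle q_i,\tilde z_i^s\rangle .$$
Taking each $q_i$ constant proves (a).

For (b), let $s\ne s'$. If $s(x)\ne s'(x)$, then $(u+ys(x),\,u+ys'(x))$ runs once through $\mathbb Z_p^2$ as $(y,u)$ does. Fewer than $\nu$ values of $x$ satisfy $s(x)=s'(x)$. Thus $|\langle\tilde z_i^s,\tilde z_i^{s'}\rangle|\le\nu/p$.

Suppose that $t\ge1$ strings $s$ satisfy $|\langle q_i,\tilde z_i^s\rangle|>\sqrt{2\nu/p}$. Add their functions $\tilde z_i^s$ with suitable signs and apply Cauchy–Schwarz. This gives $2t^2\nu/p<t+t^2\nu/p$, so $t<p$. Call $s$ *exceptional* if it satisfies this inequality for some $i$. At most $mp$ strings are exceptional.

Let $v(s)$ be the value of the weighing minus the integer nearest to $\Lambda\sum_ic_i(p-1)/2$. Then $v$ obeys the bound in (b) on all nonexceptional strings. On the exceptional strings, redefine $v$ to take distinct noninteger values within $1$ of $\Lambda\sum_ic_iF_i(s)$. The new $v(s)$ still determines the score, because a noninteger value identifies $s$. Finally put
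$$a(s)=\lfloor v(s)\rfloor+\#\{s'\text{ exceptional}\mid v(s')\le v(s)\}.$$
This is a strictly increasing function of $v(s)$, and it differs from $v(s)$ by at most $mp+1$. □

### 2.1 The Mastermind Strategy Problem

The NP-completeness of MSP was found independently by de Bondt [3] and by Stuckman and Zhang [12]. Goodrich [8] extended it to the black-peg game, and Subercaseaux [13] to permutation Mastermind. Viglietta's #P-completeness theorem [14] holds already for two colors. These results concern the set of solutions of a position. The following problem, which is Problem 2 of [14] with the number of colors fixed, concerns how to play from it. We call it $\mathrm{MASTERMIND}_\kappa$.

**Input**: A position with guesses in $N_\kappa^\ell$, and an integer $k\ge0$.

**Output**: YES if the player has a strategy that wins within $k$ further guesses whichever solution is the hidden code, and NO otherwise.

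**Theorem 2.1** *For every fixed $\kappa\ge2$, $\mathrm{MASTERMIND}_\kappa$ is PSPACE-complete under polynomial-time many-one reductions, both with standard scores and with black-peg scores. Hardness holds even for positions that have a solution.*

The idea of the reduction is as follows. The code hides $T$ large integers, and $T$ scores can reveal it only if almost no information is wasted. This forces the player to read the integers one at a time. To read an integer efficiently enough, the player must also predict certain other bits of the code. These predictions amount to playing a PSPACE-hard game.

Several ingredients are classical. Bounding the information in a weighing by its variance goes back to work on coin weighing by Erdős and Rényi [6] and Pippenger [10]. See [2] for a discussion of the Gaussian entropy bound for adaptive measurements. Step 1 below proves a crude form of the theorem of Friedgut, Kalai and Naor [7]. The source problem is a game against nature [9], with a gap supplied by interactive proofs, in the spirit of [4]. The standard facts on entropy that we use, including the inequalities of Fano and Pinsker, are in [5]. Entropies are in nats.

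**Proof.** Membership in PSPACE was noted in [14]. One guess and all its single-peg modifications determine the code, so we may assume $k\le\kappa\ell+2$. The game tree then has polynomial depth, and the legality of a score is an instance of MSP. The tree can therefore be evaluated in polynomial space.

For hardness, consider the following game on a CNF formula $\varphi(v_1,\dots,v_n)$. Each variable is marked *chosen* or *random*. The variables are set in order, the chosen ones by a player who sees the earlier values, and the random ones by fair coins. The *value* of $\varphi$ is the largest probability with which the player can satisfy it.

By Shamir's theorem [11], every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$. Regard the prover's bits as chosen and the coins as random. Append one chosen variable for each gate of the verifier's final computation, with the usual clauses expressing that the gates are correct and that the verifier accepts. It follows that distinguishing value $1$ from value at most $1/2$ is PSPACE-hard. Moreover, each clause has at most three literals, on distinct variables, and at least one of these variables is chosen. By adding unused variables, we may assume that there are at most $n$ clauses and that $n$ exceeds any prescribed constant.

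We translate $\varphi$ into a position. Let $C$ be a large integer constant, fixed at the end, and set
$$T=2n,\quad d=2n+3,\quad M=n^C,\quad \mu=1/M,\quad B=M^5,\quad D=M^3+M(T-1)d.$$
Let $\Omega$ be a multiset of $L=O(T^2)$ vectors in $\{\pm1\}^T$ on which any four coordinates are jointly uniform. Such a multiset can be constructed in polynomial time [1]. Choose a prime $p$ between $4n^2M^8$ and $8n^2M^8$, and put
$$\Lambda=4p^3,\qquad K=\Lambda L(D+d).$$
We write $O^*(x)$ for a quantity of absolute value at most $n^{c_0}x$ for all $n\ge n_0(C)$, where **the exponent $c_0$ is absolute and does not depend on $C$**.

The construction has three parts.

**(1) The secret.** A string $s\in S$ consists of

- integers $Y_j\in[-nB,nB]$ and $R_j\in[0,K/2)$, for $1\le j\le T$;
- *tokens* $A_{j,0},A_{j,1}\in\{\pm1\}$, for $1\le j\le n$.

Each token $A$ is stored as the bit $(1+A)/2$. The numbers $Y_j+nB$ and $R_j$ are stored in binary, together padded to a *block* of $n$ bits. This is possible for $n\ge n_0(C)$. Put $y_j=R_j\bmod 2$. If $v_j$ is random, $y_j$ will serve as its coin. If $v_j$ is chosen, we call $A_{j,x}$ the token of the literal "$v_j=x$".

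**(2) The tests.** For $1\le j\le T$ define $f_j=f_j(s)\in\mathbb Z^d$ as follows. Unspecified coordinates are $0$.

- If $j\ge2$, the first $n$ coordinates are the bits of block $j-1$, written as $\pm1$.
- If $2\le j\le n+1$, the next two coordinates are $(A_{j-1,0}+A_{j-1,1})/2$ and $(A_{j-1,0}-A_{j-1,1})/2$.
- If $j=n+1$, each clause has one of the next $n$ coordinates. If the coins $y$ satisfy none of its random literals and the tokens of its chosen literals are all equal, the coordinate is their common value. Otherwise it is $0$.
- The last coordinate is the positive integer that makes $\|f_j\|_1=d$.

A vector $r\in\{\pm1\}^d$ *passes test $j$* if it has the same sign as $f_j$ wherever $f_j\neq0$. Equivalently, $\langle r,f_j\rangle=d$.

Let $r',r''$ be the entries of $r$ on the two token coordinates. If $r'=r''$, they pass exactly when $A_{j-1,0}=r'$. If $r'=-r''$, they pass exactly when $A_{j-1,1}=r'$. So passing this part of the test means *naming one of the two tokens and giving its value*.

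**(3) The stored integers.** For $\omega\in\Omega$, $1\le j\le T$ and $1\le i\le d$, let
$$F_\omega=M^3\langle\omega,Y\rangle,\qquad F_{j,i,\omega}=\omega_jY_jf_{j,i}+M\sum_{j'\ne j}\omega_{j'}Y_{j'} .$$
From here on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the ordinary Euclidean inner product and norm.

These integers have absolute value at most $2n^2M^8<p/2$. All numbers involved have $O(n)$ bits, so Proposition 2.2 applies with $\theta=O^*(1)$ and the all-zero string as the given element. It produces a position with a solution in polynomial time. We take $k=T+1$. The player can win within $T+1$ guesses exactly when some strategy makes the first $T$ scores determine $s$.

For coefficients $c_\omega,c_{j,i,\omega}\in[-1,1]$, define
$$\beta=\frac1L\sum_\omega c_\omega\,\omega,\qquad \beta^{ji}=\frac1L\sum_\omega c_{j,i,\omega}\,\omega,\qquad r_j=(\beta^{j1}_j,\dots,\beta^{jd}_j)\in[-1,1]^d,$$
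$$g=\sum_{j,i}\big(\beta^{ji}-\beta^{ji}_je_j\big),\qquad \alpha=\frac{M^3\beta+Mg}{D},$$
where $e_1,\dots,e_T$ are the unit vectors. The corresponding combination of the stored integers is
$$\Lambda\sum cF=\Lambda L\Big(D\langle\alpha,Y\rangle+\sum_jY_j\langle r_j,f_j\rangle\Big).\tag{1}$$

We show that, under the promise on $\varphi$, the secret can be determined with $T$ guesses if and only if $\varphi$ has value $1$.

(*If*). Suppose that before guess $t$ the player knows a vector $r$ that passes test $t$. Take $c_\omega=\omega_t$, take $c_{j,i,\omega}=\omega_t$ for $j\ne t$, and take $c_{t,i,\omega}$ to be $\omega_t$ times the $i$-th entry of $r$. Then $\alpha=e_t$, the vector $r_t$ equals $r$, and the other $r_j$ vanish. Hence (1) equals $KY_t$. By Proposition 2.2(a), for any one token $A$ the player can obtain
$$KY_t+2R_t+(1+A)/2 .$$
This number determines $Y_t$, $R_t$ and $A$.

Fix a strategy that always satisfies $\varphi$. In round $t\le n$, if $v_t$ is chosen, let $x_t$ be the value that this strategy gives it. If $v_t$ is random, let $x_t=0$, and set $v_t=y_t$ after the round. In both cases the player reads the token $A_{t,x_t}$. In round $n+t$ the player reads $A_{t,1-x_t}$.

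A passing vector is always available. The preceding block is known, one token of the relevant pair is known, and the last coordinate of each test is positive. After round $n$ every clause is satisfied. If a random literal satisfies it, its coordinate is $0$. Otherwise the player has read the token of one of its chosen literals, and uses the value of that token as the sign. After $T$ rounds all of $s$ is known.

(*Only If*). Suppose that $\varphi$ has value at most $1/2$ and that some strategy determines $s$ with $T$ guesses. Replace each score by the integer given by Proposition 2.2(b). This yields answers $a_1,\dots,a_T$ that determine $s$. Call a quantity *known at time $t$* if it is a function of $a_{\le t}=(a_1,\dots,a_t)$. Guess $t$ and its coefficients $c$ are known at time $t-1$. We reach a contradiction in five steps.

**Step 1: the geometry of one guess.** Let $J$ maximize $|\beta_J|$. By negating both $c$ and the answer if necessary, assume $\beta_J\ge0$. Put
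$$u=\|\beta-e_J\|,\qquad \gamma=\sum_{j\ne J}\|r_j\|_1,\qquad \delta=\frac{u^2}{40T^2}+\mu^2\gamma .$$
We claim that $0\le\delta\le1$ and
$$\|\alpha\|^2\le1-\delta+O^*(\mu^4),\qquad \|\alpha-e_J\|^2=O^*(\delta+\mu^4).\tag{2}$$

Write $\mathbb E_\omega$ for the average over $\Omega$. The coordinates $\omega_j$ are orthonormal, so $\|\beta\|\le1$ and $\|\beta^{ji}\|\le1$. Hence $u^2\le2$, $\|g\|\le Td$ and $\delta\le1$.

Let $\zeta=1-\|\beta\|^2$. Since $\langle\beta,\omega\rangle$ is the orthogonal projection of $c_\omega$ on the span of the coordinates,
$$\mathbb E_\omega\big(c_\omega-\langle\beta,\omega\rangle\big)^2+\mathbb E_\omega(1-c_\omega^2)=\zeta .$$
For $j\ne J$, four-wise independence and Cauchy–Schwarz give
$$2|\beta_j\beta_J|=\big|\mathbb E_\omega\big[(\langle\beta,\omega\rangle^2-1)\,\omega_j\omega_J\big]\big|\le \mathbb E_\omega\big|\langle\beta,\omega\rangle^2-c_\omega^2\big|+\zeta\le3\sqrt\zeta .$$
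If $\zeta\le1/2$, then $\beta_J^2\ge1/(2T)$, so $\beta_j^2\le 9T\zeta/2$ for $j\neq J$. Since $(1-\beta_J)^2\le1-\beta_J^2$, we get
$$u^2\le\zeta+2\sum_{j\ne J}\beta_j^2\le10T^2\zeta .$$
If $\zeta>1/2$, the bound $u^2\le10T^2\zeta$ follows from $u^2\le2$.

For $j\ne J$ we have $\mathbb E_\omega|\omega_J\pm\omega_j|=1$, and so $|\beta^{ji}_J|+|\beta^{ji}_j|\le1$. Therefore $g_J\le(T-1)d-\gamma$, and
$$\langle\beta,g\rangle\le(T-1)d-\gamma+Tdu.$$
Expand $\|M^3\beta+Mg\|^2$ and use $D^2\ge M^6+2M^4(T-1)d$. This gives
$$\begin{aligned}D^2(\|\alpha\|^2-1)&\le-\frac{M^6u^2}{10T^2}+2M^4Tdu-2M^4\gamma+M^2T^2d^2\\&\le-\frac{M^6u^2}{20T^2}-2M^4\gamma+O^*(M^2),\end{aligned}$$
where we used $2M^4Tdu\le M^6u^2/(20T^2)+20M^2T^4d^2$. As $M^6\le D^2\le2M^6$, the first part of (2) follows. The second follows from $\|\alpha-\beta\|=O^*(\mu^2)$.

We write $\alpha_t,J_t,\delta_t,r_{t,j}$ for the quantities $\alpha,J,\delta,r_j$ of guess $t$. All are known at time $t-1$.

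**Step 2: almost no information can be wasted.** Choose $s$ at random, with all its components independent. The $R_j$ and the tokens are uniform. Each $Y_j$ is the integer nearest to $B\chi_j$, where $\chi_j$ is a standard normal variable conditioned on $|\chi_j|\le n$. Put
$$X=Y/B,\qquad Q=\Lambda LDB,\qquad \sigma=d/D.$$
Then $|X_j|\le n$, $\mathbb E\|X\|^2\le T+O^*(\mu^4)$, and $\mu^3\le\sigma=O^*(\mu^3)$.

The secret has entropy $Th$, where $h=H(Y_1)+\ln K$. The entropy $H(Y_1)$ is at least the differential entropy of $B\chi_1$, which is $\ln(B\sqrt{2\pi e})-e^{-\Theta(n^2)}$. Since $KB=Q(1+\sigma)$,
$$h\ge\ln\big(Q\sqrt{2\pi e}\big)+\sigma-O^*(\mu^4).\tag{3}$$

Let $\xi_t=X_{J_t}$ and $\tau_t=\langle r_{t,J_t},f_{J_t}\rangle/d\in[-1,1]$. Divide (1) by $Q$. The tests other than $J_t$ contribute $O^*(\mu^3\gamma)=O^*(\mu\delta_t)$. The error in Proposition 2.2(b) contributes $O^*((p^{7/2}+K)/Q)=O^*(\mu^4)$. Thus
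$$a_t/Q=\langle\alpha_t,X\rangle+\eta_t,\qquad \eta_t=\sigma\xi_t\tau_t+O^*(\mu\delta_t+\mu^4).\tag{4}$$
Since $\gamma\le Td$, we also have $\eta_t=O^*(\mu^3)$ for every secret.

Let $\mathbb E_t$ denote expectation conditional on $a_{\le t}$, and let $\bar X_t=\mathbb E_tX$. Define
$$\Delta_t=\langle\alpha_t,X-\bar X_{t-1}\rangle,\qquad U_t=\mathbb E_{t-1}\Delta_t^2,\qquad \Gamma_t=\mathbb E_{t-1}[\Delta_t\xi_t\tau_t].$$
All three are $O^*(1)$. By (4), the variance of $\langle\alpha_t,X\rangle$ given $a_{\le t}$ is $O^*(\mu^6)$. The law of total variance therefore gives
$$U_t\le\|\alpha_t\|^2\,\mathbb E_{t-1}\|\bar X_t-\bar X_{t-1}\|^2+O^*(\mu^6).$$
Multiply by $1+\delta_t$, apply (2), and sum. The increments of the martingale $\bar X_t$ are orthogonal, so
$$\sum_t\mathbb E[(1+\delta_t)U_t]\le\mathbb E\|X\|^2+O^*(\mu^4)\le T+O^*(\mu^4).\tag{5}$$

Next put $V_t=\mathbb E_{t-1}(\Delta_t+\eta_t)^2+1/(12Q^2)$. By (4),
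$$V_t=U_t+2\sigma\Gamma_t+O^*(\mu\delta_t+\mu^4).\tag{6}$$
Fix $a_{<t}$, and add to the integer $a_t$ an independent uniform variable on $[-1/2,1/2]$. The differential entropy of the sum equals the entropy of $a_t$, and its variance is at most $Q^2V_t$. The normal distribution maximizes entropy for a given variance, so
$$H(a_t\mid a_{<t})\le\ln\big(Q\sqrt{2\pi e}\big)+\tfrac12\mathbb E\ln V_t.\tag{7}$$
The answers determine $s$, so the left sides sum to $Th$. By (3),
$$\sum_t\mathbb E\ln V_t\ge2T\sigma-O^*(\mu^4).$$

Let $\psi(v)=v-1-\ln v\ge0$. Combining the last inequality with (5) and (6), we obtain
$$\sum_t\mathbb E[\psi(V_t)+\delta_tU_t]\le2\sigma\Big(\sum_t\mathbb E\Gamma_t-T\Big)+O^*\Big(\mu\sum_t\mathbb E\delta_t+\mu^4\Big).\tag{8}$$
For large $C$, if $U_t<1/4$ then $V_t\le1/2$ by (6), and so $\psi(V_t)\ge1/6$. Hence $\psi(V_t)+\delta_tU_t\ge\delta_t/6$ in all cases. For large $C$, the error term $O^*(\mu\sum_t\mathbb E\delta_t)$ is therefore at most half the left side of (8), and can be absorbed into it.

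After this, the left side is nonnegative and the right side is $O^*(\mu^3)$. Since $\sigma\ge\mu^3$, we conclude that
$$\sum_t\mathbb E\Gamma_t\ge T-O^*(\mu),\tag{9}$$
$$\mathbb E\delta_t,\quad \mathbb E\psi(V_t),\quad \Pr[U_t<1/4]\quad\text{are all }O^*(\mu^3).\tag{10}$$
Taylor's theorem gives $\psi(v)\ge(v-1)^2/(2\max(1,v)^2)$, and $V_t=O^*(1)$. Thus $\mathbb E|V_t-1|=O^*(\mu)$. From (3), (6) and (7) we now get
$$\mathbb EU_t=1+O^*(\mu),\qquad H(a_t\mid a_{<t})\le h+O^*(\mu).\tag{11}$$

**Step 3: the tests are passed in order.** Put $\varepsilon=\mu^{1/3}$. We take signs of vectors coordinatewise, with $\operatorname{sgn}0=1$. We claim that
$$\Pr\big[\,J_t=t\text{ and }\operatorname{sgn}r_{t,t}\text{ passes test }t,\text{ for all }t\,\big]\ge1-O^*(\varepsilon).\tag{12}$$

By (2) and (10),
$$\mathbb E\big(\langle\alpha_t,X\rangle-\xi_t\big)^2=O^*(\mu^3).\tag{13}$$
Suppose that an event $\mathcal E$ and a real variable $\hat\xi$ are known at time $t-1$. Since $U_t$ is a conditional variance, $U_t\le\mathbb E_{t-1}(\langle\alpha_t,X\rangle-\hat\xi)^2$. Also $\mathbf 1_{\mathcal E}\le\mathbf 1[U_t<1/4]+4U_t\mathbf 1_{\mathcal E}$. So (10) and (13) give
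$$\Pr[\mathcal E]\le8\,\mathbb E\big[\mathbf 1_{\mathcal E}(\xi_t-\hat\xi)^2\big]+O^*(\mu^3).\tag{14}$$
In words, the player almost never reads an integer that can already be predicted.

For $t'<t$, apply (14) with $\mathcal E=\{J_{t'}=J_t\}$ and $\hat\xi=a_{t'}/Q$. By (4) and (13) for guess $t'$, we get $\Pr[J_{t'}=J_t]=O^*(\mu^3)$. Hence $(J_1,\dots,J_T)$ is a permutation except with probability $O^*(\mu^3)$, and
$$\sum_t\mathbb E\xi_t^2\le T+O^*(\mu^3).$$
Together with (5) and (9), this yields
$$\sum_t\mathbb E(\Delta_t-\xi_t\tau_t)^2\le\sum_t\mathbb E\big[U_t-2\Gamma_t+\xi_t^2\big]\le O^*(\mu).$$
Moreover $\mathbb E[\Delta_t\langle\alpha_t,X\rangle]=\mathbb EU_t$, so $\mathbb E[\Delta_t\xi_t]=1+O^*(\mu)$ by (11) and (13). The same expansion then gives $\sum_t\mathbb E(\Delta_t-\xi_t)^2=O^*(\mu)$. It follows that
$$\mathbb E\big[\xi_t^2(1-\tau_t)^2\big]=O^*(\mu).$$
The probability that some $|X_j|\le\varepsilon$ is $O^*(\varepsilon)$. By Markov's inequality,
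$$\Pr[\tau_t\le1-1/d]\le O^*(\varepsilon)+O^*(\mu/\varepsilon^2)=O^*(\varepsilon).$$
If $\operatorname{sgn}r_{t,J_t}$ fails test $J_t$, then $\tau_t\le1-1/d$, because $f_{J_t}$ is an integer vector of $1$-norm $d$. So such a failure has probability $O^*(\varepsilon)$.

Finally, for $t'<t$, apply (14) with $\mathcal E=\{J_{t'}=J_t+1\}$. Read the first $n$ signs of $r_{t',J_{t'}}$ as a block, and let $\hat\xi$ be its $Y$-value divided by $B$. If the block is not legal, put $\hat\xi=0$. On $\mathcal E$ we have $\hat\xi=\xi_t$ unless guess $t'$ fails its test, and $|\hat\xi-\xi_t|\le2n$ always. Thus $\Pr[\mathcal E]=O^*(\varepsilon)$. The only permutation in which $j+1$ never precedes $j$ is the identity. This proves (12).

**Step 4: future coins and unnamed tokens stay hidden.** For $1\le t\le n$, the vector $\operatorname{sgn}r_{t+1,t+1}$ is known at time $t$. It proposes a value for block $t$, and in particular a value $\hat y_t$ for $y_t$. It also names a token $A_{t,x_t}$ and proposes its value. This defines a bit $x_t$ known at time $t$. By (12), all these proposals are correct except with probability $O^*(\varepsilon)$.

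For $0\le t\le n$, let $P_t$ be the list of the triples $(Y_j,R_j,A_{j,x_j})$ with $j\le t$. By Fano's inequality,
$$H(P_t\mid a_{\le t})=O^*(\sqrt\varepsilon).$$
Let $Z_t$ list the $R_j$ with $j>t$, the tokens $A_{j,1-x_j}$ with $j\le t$, and both tokens of each index $j$ with $t<j\le n$. It ranges over a set of size $(K/2)^{T-t}2^{2n-t}=K^{T-t}$.

Given $a_{\le t}$, the secret is determined by $P_t$, $Z_t$ and $Y_{t+1},\dots,Y_T$. By (11),
$$(T-t)h-O^*(\mu)\le H(s\mid a_{\le t})\le O^*(\sqrt\varepsilon)+H(Z_t\mid a_{\le t})+(T-t)H(Y_1).$$
Hence $H(Z_t\mid a_{\le t})\ge(T-t)\ln K-O^*(\sqrt\varepsilon)$. The inequalities of Pinsker and Jensen now bound the expected total variation distance from the uniform distribution:
$$\mathbb E\;d_{\mathrm{TV}}\big(\text{law of }Z_t\text{ given }a_{\le t},\ \text{uniform}\big)=O^*(\mu^{1/12}).\tag{15}$$

**Step 5: the test of the clauses fails.** Set $v_t=x_t$ if $v_t$ is chosen, and $v_t=\hat y_t$ if it is random. Then $v_t$ is known at time $t$. Let $\operatorname{val}(v_{\le t})\in[0,1]$ be the value of the game on $\varphi$ after these $t$ moves.

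A chosen move cannot increase the value. For a random move, $\hat y_t=y_t$ except with probability $O^*(\varepsilon)$. The bit $y_t$ is a function of $Z_{t-1}$, and it is fair when $Z_{t-1}$ is uniform, since $K/2$ is even. By (15) at time $t-1$, in both cases
$$\mathbb E\operatorname{val}(v_{\le t})\le\mathbb E\operatorname{val}(v_{<t})+O^*(\mu^{1/12}).$$
The initial value is at most $1/2$. So $\varphi(v_1,\dots,v_n)$ is false with probability at least $1/2-O^*(\mu^{1/12})$.

When it is false, take the first false clause, and let $r^\circ$ be the entry of $\operatorname{sgn}r_{n+1,n+1}$ on the coordinate of that clause. The clause and $r^\circ$ are known at time $n$. The chosen literals of the clause are false, so their tokens are one, two or three distinct entries $A_{j,1-x_j}$ of $Z_n$. If $Z_n$ were uniform, these would all equal $-r^\circ$ with probability at least $1/8$.

By (15), with probability at least $1/16-O^*(\mu^{1/12})$ the formula is false and these tokens all equal $-r^\circ$. If in addition $\hat y_j=y_j$ for all $j\le n$, the coordinate of the clause in $f_{n+1}$ is $-r^\circ$, and test $n+1$ is failed. Comparing with (12) gives
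$$1/16\le O^*(\mu^{1/12}).$$
The right side is at most $n^{c_0-C/12}$ for an absolute constant $c_0$. Fix $C$ large enough for the earlier steps and larger than $12(c_0+1)$. For large $n$ this is a contradiction. □

*Remark.* For $\kappa=2$, regard the pegs of color $2$ as counterfeit coins. Our position fixes their number at $\ell/2$. A guess with color $2$ on a set $I$ then earns $\ell/2-\#I+2x$ black pegs, where $x$ is the number of counterfeit coins in $I$. So the proof also applies to the coin-weighing problem of [6]: given the outcomes of some earlier weighings and an integer $k$, it is PSPACE-complete to decide whether $k$ more adaptive weighings suffice to identify the counterfeit coins. In both games the earlier moves carry the instance, and we make no claim about play from the empty board.

## 3 A Bounded Number of Guesses

For $k=1$ and a consistent position, our problem asks whether the solution is unique, the question studied in [12, Section 3] and [14]. For every fixed $k\ge1$, the problem can be solved in polynomial time with an NP oracle.

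Indeed, a guess has at most $(\ell+1)^2$ possible scores, so a YES instance has at most $(\ell+1)^{2(k-1)}$ solutions. With the oracle we list solutions one at a time, and answer NO if this bound is exceeded. Otherwise we have the complete list. A strategy of depth $k$ has polynomial size and can be checked against the list, so one more oracle call decides whether a winning strategy exists.

Thus Theorem 2.1 requires $k$ to be part of the input, unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$.

## References

[1] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7 (1986), 567–583.

[2] E. Arias-Castro, E. J. Candès and M. A. Davenport. On the fundamental limits of adaptive sensing. arXiv:1111.4646.

[3] M. de Bondt. NP-completeness of Master Mind and Minesweeper. Technical report, Radboud University Nijmegen, 2004.

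[4] A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26 (1997), 369–400.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[6] P. Erdős and A. Rényi. On two problems of information theory. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 8 (1963), 229–243.

[7] E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29 (2002), 427–437.

[8] M. T. Goodrich. On the algorithmic complexity of the Mastermind game with black-peg results. *Inform. Process. Lett.* 109 (2009), 675–678.

[9] C. H. Papadimitriou. Games against nature. *J. Comput. System Sci.* 31 (1985), 288–301.

[10] N. Pippenger. An information-theoretic method in combinatorial theory. *J. Combin. Theory Ser. A* 23 (1977), 99–104.

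[11] A. Shamir. IP = PSPACE. *J. ACM* 39 (1992), 869–877.

[12] J. Stuckman and G.-Q. Zhang. Mastermind is NP-complete. *INFOCOMP J. Comput. Sci.* 5 (2006), 25–28. arXiv:cs/0512049.

[13] B. Subercaseaux. Price of locality in permutation Mastermind: are TikTok influencers chaotic enough? *Proc. FUN 2026*. arXiv:2601.19161.

[14] G. Viglietta. Hardness of Mastermind. *Proc. FUN 2012*. arXiv:1111.6922.
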